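# Asymptotically sharp control function for hierarchical segmentation using Gaussian equivalence tests

Claude

*Autonomous unpublished manuscript*

## Abstract

HiSET segments a noisy image sequence by merging clusters of voxels whose time curves pass an equivalence test. It stops when the smallest p-value exceeds a control function of the number $\ell$ of clusters. We ask how large this function can be if $\ell$ true clusters, pairwise separated by the equivalence margin, are to be left unmerged with probability $1-\alpha$, whatever the margin.

We answer for the coordinatewise Gaussian test, with independent noise of known variance and a fixed number $n\geq2$ of images. When $\ell\to\infty$, the largest valid control function is equivalent to
$$\frac{-\log(1-\alpha)}{(3\cdot2^{n-1}-1)\,\ell}.$$
If all clusters have the same size, $3\cdot 2^{n-1}-1$ is replaced by $2^n-1$. The multiplicity is thus linear in $\ell$, although all $\ell(\ell-1)/2$ tests can be arbitrarily close to the boundary of their null hypotheses at once. The asymptotically least favourable configurations come from staggered packings of cubes. For connected clusters and in the limit of high contrast, the same constant gives the worst-case error of the complete algorithm.

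## 1 Introduction

### 1.1 Context

Dynamic contrast enhanced imaging records a noisy time curve (TC) at each voxel. Averaging reduces the noise, provided that the averaged voxels share the same true curve. HiSET [Liu, 2017; Liu et al., 2018] builds such regions by agglomeration. It merges two clusters only when a test establishes that their TCs agree up to a margin $\delta$.

We study its *Gaussian case*, in which one equivalence test is run per image and the largest of the $n$ p-values is retained. Liu [2017] uses this version for short sequences, in particular for clinical volumes with $n=5$.

### 1.2 Issue of multiplicity

The number of regions is decided by the control function. The proposed choice is
$$c_\alpha(\ell)=\left(\frac{2\alpha}{\ell(\ell-1)}\right)^{1/n}.\tag{1.1}$$
It is meant to protect $\ell$ pairwise separated clusters against a further merge.

Its derivation [Liu, 2017, Eq. (3.45)] treats all $n$ p-values of a pair as uniform, whereas the null hypothesis constrains only one of them. Removing the exponent gives a valid Bonferroni rule. The factor $\ell(\ell-1)/2$ is the more interesting one. Separated curves form a packing, and in a packing few pairs can be close. However, HiSET measures separation in units of standard error, so clusters of very different sizes are packed at very different scales. How many comparisons must really be paid for?

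### 1.3 Statistical core of this work

For fixed $n\ge2$ and $\ell\to\infty$, we prove that each cluster costs, in the worst case, exactly
$$\kappa_n:=3\cdot2^{n-1}-1$$
independent comparisons. For five images this is 47.

The constant has two parts. A cluster can touch $2^{n+1}-2$ clusters of its own size, and it shares each of these comparisons with its partner. This gives $2^n-1$. In each of the $2^n$ orthants around it, it can also bear the whole cost of a comparison with one smaller cluster, instead of half of that cost. This adds $2^{n-1}$. The main work is to show that nothing more accumulates across scales.

### 1.4 Reading guide

Section 2 discusses earlier work and Section 3 states the problem. Section 4 proves the upper bound and Section 5 the matching lower bound. Section 6 returns to the algorithm.

## 2 Previous state of the art

**Multiplicity for equivalence tests.** For one pair of groups, taking the largest of several p-values requires no correction [Berger and Hsu, 1996]. Refinements of this multivariate two-group test are given by Boulaguiem et al. [2024].

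For all pairs among $\ell$ scalar means, Lauzon and Caffo [2009] proposed to divide the level by $\ell-1$. The idea that geometry reduces the multiplicity is theirs. When some means may be equivalent, their factor must be replaced by about $\ell^2/4$ [Röhmel, 2011; Caffo et al., 2013].

These corrections rely on the order of the real line. We know of no linear correction for pairwise separated vector means with arbitrary group sizes, and of no sharp constant for vector means even with equal sizes.

**Packings.** The number $2^{n+1}-2$ is classical as Minkowski's bound on the number of facets of a parallelohedron, and staggered brick tilings go back to Lebesgue. Facet contacts of cubes in dimension three are studied by Bremner et al. [2013]. We claim no novelty for counting exact contacts of congruent cubes. Such a count does not suffice here, as Remark 1 shows.

**Tools.** We improve the union bound by removing from an event a strongly correlated one, following Hunter [1976]. The estimate of the remainder by an angle is the one behind the length heuristic of Efron [1997]. We also use the Lovász local lemma.

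## 3 Statistical model and objective

At each voxel $x$ of a finite grid we observe $I^x=i^x+\eta^x\in\mathbf R^n$, where the $\eta^x$ are independent standard Gaussian vectors. Throughout, $n\ge2$ is fixed, $\|\cdot\|$ is the maximum norm, $\Phi$ is the standard normal distribution function and $\bar\Phi=1-\Phi$.

For disjoint sets $X,Y$ with average TCs $\bar I^X,\bar I^Y$, the dissimilarity is
$$p(X,Y):=\Phi\left(\frac{\|\bar I^X-\bar I^Y\|}{\sqrt{1/|X|+1/|Y|}}-\delta\right).$$
This is the largest p-value of the $n$ two one-sided tests. It is (3.25) and (3.27) in [Liu, 2017], with the reference law read as $\mathcal N(\delta,1)$, as in the proof of Lemma 1 there.

HiSET starts from singletons. Its local step merges the least dissimilar pair of neighbouring clusters as long as this dissimilarity is at most $c(\ell)$, where $\ell$ is the current number of clusters. Its global step then does the same among all pairs.

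Let $C_1,\dots,C_\ell$ be a partition such that the true TC equals $\mu_j$ on $C_j$. The observed average on $C_j$ is $\mu_j+\sigma_j\xi_j$, where $\sigma_j=|C_j|^{-1/2}$ and the $\xi_j$ are independent standard Gaussian vectors. Set
$$\rho_{ij}=\sqrt{\sigma_i^2+\sigma_j^2},\qquad d^{ij}=\frac{\mu_j-\mu_i}{\rho_{ij}},\qquad Z^{ij}=\frac{\sigma_j\xi_j-\sigma_i\xi_i}{\rho_{ij}}.$$

**Definition 1**

1. *The partition is a "$\delta$-partition of size $\ell$" if $\|d^{ij}\|\ge\delta$ for all $i\ne j$.*
2. *A "false merge at level $c$" is the event $F_c=\{\min_{i<j}p(C_i,C_j)\le c\}$.*

Requiring strict separation would change none of the suprema over $\delta$-partitions below, because the law of the data is continuous in total variation with respect to the true TCs.

Writing $c=\bar\Phi(t)$, we have
$$F_c=\bigcup_{i<j}E_{ij},\qquad E_{ij}:=\{\|d^{ij}+Z^{ij}\|\le\delta-t\}.$$

A control function depends neither on $\delta$ nor on the cluster sizes. Our objective is therefore
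$$c^*_\alpha(\ell):=\sup\{c:\ \mathbf P(F_c)\le\alpha\text{ for every }\delta>0\text{ and every }\delta\text{-partition of size }\ell\}.$$

**Remark 1** Take $|C_j|=R^{2j}$ and $\mu_j=(1+\epsilon)\delta R^{-j}(1,0,\dots,0)$. For a large integer $R$ this is a $\delta$-partition, and every $\|d^{ij}\|$ tends to $(1+\epsilon)\delta$ when $R\to\infty$. With $\delta$ large and $\epsilon\delta$ small, the expected number of rejected hypotheses is arbitrarily close to $\binom\ell2c$. Hence summing the probabilities of the $E_{ij}$ cannot improve on Bonferroni.

## 4 Control of false merges

In this section we prove a bound that is uniform in the margin, the true TCs and the cluster sizes.

**Theorem 1 - Linear multiplicity -** *There exist $A,c_0>0$, depending only on $n$, such that for every $0<c\le c_0$, every $\delta>0$ and every $\delta$-partition of size $\ell$,*
$$\mathbf P(F_c)\le1-e^{-\kappa_n\ell c}+\frac{A\,\ell c}{\sqrt{\log(1/c)}}.$$
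*If all clusters have the same size, $\kappa_n$ may be replaced by $2^n-1$.*

In the proof, $t$ is larger than a constant depending only on $n$, and the constants in $O(\cdot)$ depend only on $n$. We assume $\delta\ge t$, since otherwise $F_c$ is empty. We use the standard bounds, valid for $t>0$ and $y\ge 0$,
$$\bar\Phi(t+y)\le e^{-ty}\bar\Phi(t),\qquad e^{-t^2/2}\le\sqrt{2\pi}\,(t+1/t)\,\bar\Phi(t).\tag{4.1}$$
Put $t'=t-3/t^2$ and $c'=\bar\Phi(t')$. The second bound controls the derivative of $\log\bar\Phi$ and gives $c'=(1+O(1/t))c$.

### 4.1 Reduction to contacts

Fix a total order $\prec$ on the clusters such that $j\prec u$ implies $\sigma_j\le\sigma_u$. Call a pair *near* if $\|d^{ju}\|\le3\delta$.

**Lemma 1** *Given $j$ and $a\ge\sigma_j$, there are $O(1)$ clusters $u$ near $j$ with $a\le\sigma_u\le2a$. Given $u$ and $L\ge1$, there are $O(L^n)$ clusters $j$ near $u$ with $\sigma_u/L\le\sigma_j\le\sigma_u$.*

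**Proof of Lemma 1:** In the first case, the points $\mu_u$ are at mutual distance at least $\delta a$ and lie within $3\sqrt5\,\delta a$ of $\mu_j$. In the second, the points $\mu_j$ are at mutual distance at least $\delta\sigma_u/L$ and lie within $3\sqrt2\,\delta\sigma_u$ of $\mu_u$. Both claims follow by comparing volumes. □

Let $g_{ju}=\|d^{ju}\|-\delta\ge0$ be the *gap* of a pair, and let $s_{ju}$ be the second largest of the $n$ numbers $|d^{ju}_k|$. The pair is a *contact* if
$$g_{ju}\le1\qquad\text{and}\qquad s_{ju}+2g_{ju}\le\delta-\tfrac23t.\tag{4.2}$$
A contact is near, and a single coordinate attains $\|d^{ju}\|$. We call this coordinate its *mark*.

A pair $j\prec u$ is *remote* if $\sigma_j<\sigma_u/t^3$. Set $\tilde Z^{ju}=\xi_u$ for remote pairs and $\tilde Z^{ju}=Z^{ju}$ for the others. For a contact $j\prec u$ with mark $k$, define
$$H_{ju}:=\{-\operatorname{sign}(d_k^{ju})\,\tilde Z_k^{ju}\ge t'+g_{ju}\}.$$
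Let $B_u$ be the union of the $H_{ju}$ over all $j\prec u$ in contact with $u$.

**Lemma 2** $\ \mathbf P(F_c)\le\mathbf P(\bigcup_uB_u)+O(\ell c/t)$.

**Proof of Lemma 2:** Let $G=\{\max_j\|\xi_j\|\le2t\}$. By (4.1), $\mathbf P(G^c)\le2n\ell ce^{-t^2}$.

On $G$ we have $\|Z^{ju}\|\le3t$, so $E_{ju}$ can occur only for a near pair. On $G$ we also have
$$\|Z^{ju}-\tilde Z^{ju}\|\le2t\,(t^{-3}+t^{-6})\le3/t^2.$$
Hence $E_{ju}\cap G$ implies $\|d^{ju}+\tilde Z^{ju}\|\le\delta-t'$. For a contact, this implies $H_{ju}$.

A pair that is not a contact has $g_{ju}>1$ or $s_{ju}>\delta-\frac23t-2$. For such a pair, $E_{ju}\cap G$ implies one of the following:

- $\|\tilde Z^{ju}\|\ge t'+1$;
- one coordinate of $\tilde Z^{ju}$ is at least $t'$ in absolute value, and another is at least $t/5$ in absolute value.

This event depends on the pair only through the standard Gaussian vector $\tilde Z^{ju}$, and it has probability $O(ce^{-t})$. Remote pairs provide at most $\ell$ distinct vectors. By Lemma 1, the other near pairs provide $O(\ell\log t)$. The total probability is therefore $O(\ell c/t)$. □

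### 4.2 Screening

The *weight* of a contact $j\prec u$ is
$$w_{ju}=w_{uj}:=\frac1{c'}\,\mathbf P\Big(H_{ju}\setminus\bigcup_vH_{vu}\Big)\le1,$$
where the union runs over the $v\prec u$ in contact with $u$ such that $g_{vu}<g_{ju}$. On $B_u$, some occurring event has the smallest gap. Thus
$$\mathbf P(B_u)\le c'\sum_{j\prec u}w_{ju},\tag{4.3}$$
where the sum runs over contacts.

We say that $v$ *screens* the contact $j\prec u$, of mark $k$, if $v$ appears in the union above, the contact $\{v,u\}$ also has mark $k$, and $d^{vu}_k$ has the sign of $d^{ju}_k$.

**Lemma 3** *If $v$ screens the contact $j\prec u$, and $\omega=\rho_{jv}/\sigma_u$, then*
$$w_{ju}\le(1+O(1/t))\,\frac{t\omega}{\sqrt{2\pi}}\,e^{-tg_{ju}}.$$

**Proof of Lemma 3:** Let $U$ and $V$ be the standard Gaussian variables defining $H_{ju}$ and $H_{vu}$. Up to a common sign, they are the scalar products of $(\xi_{u,k},\xi_{j,k},\xi_{v,k})$ with the unit vectors proportional to $(1,-x,0)$ and $(1,0,-y)$. Here $x\in\{0,\sigma_j/\sigma_u\}$ and $y\in\{0,\sigma_v/\sigma_u\}$.

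The segment from $(1,-x,0)$ to $(1,0,-y)$ avoids the open unit ball, so radial projection onto the sphere does not increase its length. The angle $\vartheta$ between the two vectors therefore satisfies $\vartheta\le\sqrt{x^2+y^2}\le\omega$.

Put $h=t'+g_{ju}$. Then $H_{ju}\setminus H_{vu}\subset\{U\ge h,\ V<h\}$. In polar coordinates, $U=R\cos\Theta$ and $V=R\cos(\Theta-\vartheta)$, with $\Theta$ uniform and independent of $R$. Given $R$, the sets $\{U\ge h\}$ and $\{V\ge h\}$ are arcs that differ by a rotation of angle $\vartheta$, and they are empty if $R<h$. Hence
$$c'w_{ju}\le\frac\vartheta{2\pi}\,\mathbf P(R\ge h)\le\frac\omega{2\pi}\,e^{-t'^2/2}\,e^{-t'g_{ju}}.$$
The claim follows from (4.1) and $g_{ju}\le1$. □

### 4.3 Geometry around one cluster

Fix $j$ and translate the true TCs so that $\mu_j=0$. We drop the index $j$ from $\rho_{jv}$, $g_{jv}$ and $s_{jv}$. A cluster $v$ in contact with $j$ is

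- a *peer* of $j$ if $|\sigma_v^2-\sigma_j^2|\le\frac t{4\delta}\rho_v^2$;
- an *upper neighbour* of $j$ if $\sigma_v^2-\sigma_j^2>\frac t{4\delta}\rho_v^2$.

Let $V_j$ be the set of peers and upper neighbours of $j$. The mark of $v\in V_j$ means the mark of $\{j,v\}$. Since $t\le\delta$, every $v\in V_j$ satisfies $\sigma_v^2\ge\frac35\sigma_j^2$.

For distinct $u,v\in V_j$ we have $\rho_u^2-\rho_{uv}^2=\sigma_j^2-\sigma_v^2$ and $\rho_v\le\rho_u+\rho_{uv}$. Consequently
$$\delta(\rho_u-\rho_{uv})\le\frac t4\,\frac{\rho_v^2}{\rho_u+\rho_{uv}}\le\frac t4\rho_v.\tag{4.4}$$

Put $\nu=3t/10$. A coordinate $m$ is *null* for $v$ if $|\mu_{v,m}|\le\nu\rho_v$. We say that $v$ *covers* a sign vector $\varepsilon\in\{-1,1\}^n$ if $\varepsilon_m\mu_{v,m}\ge-\nu\rho_v$ for all $m$. If $v$ has $z(v)$ null coordinates, it covers exactly $2^{z(v)}$ sign vectors.

**Lemma 4** *Suppose that two distinct elements of $V_j$ cover the same $\varepsilon$. They can be named $u$ and $v$ so that the following holds, with $\omega=\rho_v/\sigma_u$.*

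*(a) If the mark of $u$ is not null for $v$, then $j\prec u$, $v\prec u$ and $w_{ju}=O(t\omega\,e^{-t^2\omega/21})$.*

*(b) If both are upper neighbours, and $\mu_u,\mu_v$ lie in the closed orthant of signs $\varepsilon$, then $w_{ju}<1/2$.*

**Proof of Lemma 4:** After reflecting coordinates, we may assume $\varepsilon=(1,\dots,1)$. The two clusters are separated, so we can name them and choose $k$ such that $\Delta:=\mu_u-\mu_v$ satisfies $\Delta_k\ge\delta\rho_{uv}$.

*Step 1: $k$ is the mark of $u$.* Otherwise (4.2) gives
$$\delta\rho_{uv}\le(\delta-\tfrac23t)\rho_u+\nu\rho_v.$$

If $\sigma_v\le\sigma_j$, this and (4.4) yield $\frac23\rho_u\le\frac{11}{20}\rho_v$. That is impossible, because $\rho_v^2\le2\sigma_j^2\le\frac54\rho_u^2$.

If $\sigma_v>\sigma_j$, then $\rho_u\le\rho_{uv}$, and we obtain $\frac23\rho_{uv}\le\frac3{10}\rho_v$. That is impossible, because $\rho_v^2\le\frac53\rho_{uv}^2$.

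Since $u$ covers $\varepsilon$, its marked coordinate is positive. Thus $\mu_{u,k}=(\delta+g_u)\rho_u$, and
$$g_u\rho_u\ge\mu_{v,k}+\delta(\rho_{uv}-\rho_u).\tag{4.5}$$

*Step 2: a criterion for screening.* We claim that $v$ screens $j\prec u$ if $\omega\le1/100$ and
$$\Delta_k<(\delta+g_u)\rho_{uv},\qquad\Delta_m+2\Delta_k\le(3\delta-\tfrac23t)\rho_{uv}\quad\text{for all }m\ne k.\tag{4.6}$$

Indeed, $\omega<1$ gives $j\prec u$ and $v\prec u$. For every value of $\omega$ we have
$$\sigma_u\le\rho_u,\ \rho_{uv}\le\sigma_u\sqrt{1+\omega^2}.\tag{4.7}$$
As $u$ covers $\varepsilon$, $\nu\le0.3\,\delta$ and $\delta$ is large,
$$-\Delta_m\le(\delta+1)\rho_v+\nu\rho_u\le(\delta/3-2)\rho_{uv}.$$
So $-\Delta_m+2\Delta_k\le\frac73\delta\rho_{uv}$, and the second inequality of (4.6) holds with $|\Delta_m|$ in place of $\Delta_m$. Together with $\Delta_k\ge\delta\rho_{uv}$, this shows that $\{v,u\}$ is a contact with mark $k$ and gap smaller than $g_u$. The signs agree, which proves the claim.

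*Step 3: proof of (a).* Here $\mu_{v,k}>\nu\rho_v$. By (4.4), (4.5) and (4.7),
$$1\ge g_u\ge\frac{t\rho_v}{20\rho_u}\ge\frac{t\omega}{20\sqrt{1+\omega^2}}.$$
Hence $\omega=O(1/t)$ and $g_u\ge t\omega/21$.

We have $\Delta_k<(\delta+g_u)\rho_u-\nu\rho_v$, and $\Delta_m\le s_u\rho_u+\nu\rho_v$ for $m\neq k$. With (4.2), this gives
$$\Delta_m+2\Delta_k\le(3\delta-\tfrac23t)\rho_u-\nu\rho_v.$$
By the first inequality of (4.4), $3\delta(\rho_u-\rho_{uv})\le\frac34t\omega\rho_v\le\nu\rho_v$. Therefore $a\rho_u-\nu\rho_v\le a\rho_{uv}$ for every $a\in[0,3\delta]$, and (4.6) follows. Step 2 and Lemma 3 give (a).

*Step 4: proof of (b).* Here $\mu_v$ has nonnegative coordinates, and $\rho_{uv}>\rho_u$. By (4.5) and (4.7),
$$1\ge g_u\ge\frac{\delta(\sigma_v^2-\sigma_j^2)}{\rho_u(\rho_u+\rho_{uv})}\ge\frac{t\omega^2}{8(1+\omega^2)}.$$
Hence $\omega^2=O(1/t)$. Since $\Delta\le\mu_u$ coordinatewise and $\rho_u<\rho_{uv}$, (4.6) follows from (4.2). Step 2 and Lemma 3, with $b=t\omega/\sqrt{1+\omega^2}$, give
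$$w_{ju}\le(1+O(1/t))\,\frac{b\,e^{-b^2/8}}{\sqrt{2\pi}}\le(1+O(1/t))\sqrt{\frac2{\pi e}}.$$
For large $t$ this is smaller than $1/2$, because $\pi e>8$. □

**Lemma 5** *For every $j$,*
$$W_j:=\frac12\sum_{v\text{ peer of }j}w_{jv}+\sum_{u\text{ upper neighbour of }j}w_{ju}\ \le\ \kappa_n+O(1/t).$$
*If $j$ has no upper neighbour, then $W_j\le2^n-1+O(1/t)$.*

**Proof of Lemma 5:** Call two elements of $V_j$ *compatible* if they cover no common sign vector, or if the mark of one is null for the other. Scan $V_j$ in increasing order for $\prec$, and keep an element when it is compatible with all those already kept. Let $K$ be the set of kept elements.

*Size of $K$.* Let $K_\varepsilon$ consist of the elements of $K$ that cover $\varepsilon$. Within $K_\varepsilon$, draw an arrow $v\to u$ when the mark of $u$ is null for $v$. Any two elements are joined by at least one arrow. A mark is never null for its owner, so the marks are distinct. It follows that $|K_\varepsilon|\le n$, and that the out-degree $o(v)$ is at most $z(v)$.

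Choose a uniformly random subset $S$ of $K_\varepsilon$. For each $v$, consider the event that $S$ contains $v$ and none of its out-neighbours. It has probability $2^{-1-o(v)}$. These events are disjoint, and each implies $S\ne\emptyset$. Hence
$$\sum_{v\in K_\varepsilon}2^{-z(v)}\le\sum_{v\in K_\varepsilon}2^{-o(v)}\le2(1-2^{-n}).$$
Summing over $\varepsilon$ gives $|K|\le2^{n+1}-2$.

*Discarded elements.* A discarded $u$ is incompatible with some $v\in K$ such that $v\prec u$. Lemma 4(a) applies to this pair, and the order forces the names to be the present ones. So $\sigma_u\ge\sigma_j$ and
$$w_{ju}=O(1/t)\,y\,e^{-y/21},\qquad y=t^2\rho_v/\sigma_u.$$
For fixed $v$, Lemma 1 allows $O(1)$ clusters $u$ in each dyadic range of $y$. The suprema of $ye^{-y/21}$ over the dyadic ranges have a bounded sum. Since $|K|=O(1)$, the discarded elements contribute $O(1/t)$ to $W_j$.

*Kept elements.* Each contributes at most $1/2$, except for upper neighbours of weight larger than $1/2$, which contribute at most 1. By Lemma 4(b), each closed orthant contains at most one exception. Thus
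$$W_j\le\tfrac12(2^{n+1}-2)+\tfrac12\,2^n+O(1/t).$$
The second term is absent when there is no upper neighbour. □

### 4.4 From one cluster to the partition

We recall the local lemma.

**Proposition 1 (Alon and Spencer [2016], Lemma 5.1.1)** *Consider finitely many events $B_u$, each independent of the family $(B_v)_{v\notin\Gamma(u)\cup\{u\}}$. If $x_u\in[0,1)$ and $\mathbf P(B_u)\le x_u\prod_{v\in\Gamma(u)}(1-x_v)$ for all $u$, then $\mathbf P(\bigcap_uB_u^c)\ge\prod_u(1-x_u)$.*

**Proof of Theorem 1:** A contact joins either two peers, or a cluster and one of its upper neighbours. So the sum of all weights is $\sum_jW_j$. By (4.3) and Lemma 5,
$$\sum_u\mathbf P(B_u)\le(\kappa_n+O(1/t))\,\ell c.$$

The event $B_u$ depends only on $\xi_u$ and on the $\xi_j$ of its non-remote contacts $j\prec u$. By Lemma 1, these are $O(t^{3n})$ vectors, and each vector enters $O(\log t)$ of the events $B_v$. We may therefore take $|\Gamma(u)|=O(t^{3n}\log t)$.

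The events of remote contacts are all contained in $\{\|\xi_u\|\ge t'\}$, so $\mathbf P(B_u)=O(t^{3n}c)$. Since $c\le e^{-t^2/2}$, Proposition 1 applies for large $t$ with $x_u=(1+1/t)\mathbf P(B_u)$. It gives
$$\mathbf P\Big(\bigcup_uB_u\Big)\le1-e^{-(\kappa_n+O(1/t))\ell c}\le1-e^{-\kappa_n\ell c}+O(\ell c/t).$$
We conclude by Lemma 2, as $t\sim\sqrt{2\log(1/c)}$. With equal sizes there are no upper neighbours, and the second bound of Lemma 5 applies. □

## 5 Least favourable partitions

In this section we show that both constants are attained, for every margin that is large enough compared with $t$.

**Theorem 2 - Sharpness -** *Let $\ell\to\infty$ and $\ell c\to x\in(0,\infty)$. Write $c=\bar\Phi(t)$, and let $\delta=\delta_\ell\ge(n+3)t$. Then the supremum of $\mathbf P(F_c)$ over the $\delta$-partitions of size $\ell$ tends to $1-e^{-\kappa_nx}$. Over those whose clusters have the same size, it tends to $1-e^{-(2^n-1)x}$.*

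A *pattern* is a finite family of points $y_j\in\mathbf R^n$ and cluster sizes $|C_j|$ such that $\|y_i-y_j\|\ge\rho_{ij}$ for $i\neq j$. For every $\delta$, it gives a $\delta$-partition by setting $\mu_j=\delta y_j$. A pair is *tight* if one coordinate of $(y_i-y_j)/\rho_{ij}$ equals $\pm1$ and the others are at most $1-1/(n+2)$ in absolute value.

**Lemma 6** *For every $\epsilon>0$, some pattern has at least $\kappa_n-\epsilon$ times as many tight pairs as clusters. Some pattern with equal sizes has at least $2^n-1-\epsilon$ times as many.*

**Proof of Lemma 6:** For $q\ge1$ and $a=(a_0,\dots,a_q)\in\mathbf Z^{q+1}$, consider the Helmert contrasts
$$h(a)_k=a_k-\frac1k\sum_{i=0}^{k-1}a_i,\qquad k=1,\dots,q.$$
The map $h$ is linear and vanishes on constant sequences. If $a$ is not constant, let $k$ be the first index with $a_k\ne a_0$. Then $h(a)_k=a_k-a_0$, so $\|h(a)\|\ge1$.

Suppose moreover that $a\in\{0,1\}^{q+1}$. The coordinates of $h(a)$ before $k$ vanish, and the $k$-th is $\pm1$. For $m>k$, the running mean lies in $[1/m,1-1/m]$, so $|h(a)_m|\le1-1/q$. The $2^{q+1}-2$ non-constant binary sequences give distinct vectors, since no two of them differ by a constant.

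For $L\ge 3$, the set
$$\Lambda_{q,L}=\{h(a):\ a_0=0,\ 1\le a_1,\dots,a_q\le L\}$$
therefore has $L^q$ points at mutual distance at least 1. At least $(2^q-1)(L-2)^q$ of its pairs differ by one of these vectors.

*Equal sizes.* Take the points of $\Lambda_{n,L}$ with clusters of two voxels, so that $\rho_{ij}=1$. Let $L\to\infty$.

*Arbitrary sizes.* Use two kinds of clusters:

- clusters of $M$ voxels at the $L^{n-1}$ points $(0,\sqrt{2/M}\,y)$, for $y\in\Lambda_{n-1,L}$;
- single voxels at the $2^n$ points $(\pm\sqrt{1+1/M},\pm1/\sqrt2,\dots,\pm1/\sqrt2)$.

Two single voxels are at distance at least $\sqrt2$, and two large clusters are at distance at least $\sqrt{2/M}$, as required. For a mixed pair, $\rho_{ij}=\sqrt{1+1/M}$. The first coordinate of its normalized difference is $\pm1$, and the others tend to $\pm1/\sqrt2$ when $M\to\infty$.

Since $1/\sqrt2<3/4\le1-1/(n+2)$, all mixed pairs are tight for large $M$. We obtain $L^{n-1}+2^n$ clusters and at least
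$$2^nL^{n-1}+(2^{n-1}-1)(L-2)^{n-1}$$
tight pairs. As $n\ge2$, the ratio tends to $\kappa_n$ when $L\to\infty$. □

**Proof of Theorem 2:** Theorem 1 gives the upper bounds. For the lower bounds, fix a pattern with $b$ clusters and $T$ tight pairs.

Since $\delta\ge(n+3)t$, we have $\delta/(n+2)-t\ge t/(n+2)$. A tight pair $e$ therefore satisfies
$$\mathbf P(E_e)\ge\big(\bar\Phi(t)-\bar\Phi(2\delta-t)\big)\Big(1-2\bar\Phi\big(\tfrac t{n+2}\big)\Big)^{n-1}=(1-o(1))\,c.$$

Moreover $E_e\subset\{U_e\ge t\}$, where $U_e$ is a signed coordinate of $Z^e$. Distinct pairs involve distinct sets of noise vectors. The correlations between the $U_e$ are thus at most some $\gamma\in[0,1)$ that depends only on the pattern. Considering $U_e+U_f$, we get for $e\ne f$
$$\mathbf P(E_e\cap E_f)\le\bar\Phi\big(t\sqrt{2/(1+\gamma)}\big)=o(c).$$
Hence the pattern produces a false merge with probability at least $(T-o(1))c$, uniformly in $\delta\ge(n+3)t$.

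Take $\lfloor\ell/b\rfloor$ translates of the pattern, far from each other in $\mathbf R^n$. Complete them to $\ell$ clusters with distant clusters of two voxels. The copies have independent noise, so
$$\mathbf P(F_c)\ge1-\big(1-(T-o(1))c\big)^{\lfloor\ell/b\rfloor}\longrightarrow1-e^{-xT/b}.$$
Lemma 6 completes the proof. □

Since $\mathbf P(F_c)$ is nondecreasing in $c$, Theorems 1 and 2 answer our question.

**Corollary 1** *For fixed $n\ge2$ and $\alpha\in(0,1)$, when $\ell\to\infty$,*
$$c_\alpha^*(\ell)\sim\frac{-\log(1-\alpha)}{(3\cdot2^{n-1}-1)\,\ell}.$$
*If only clusters of equal size are allowed, the same holds with $2^n-1$ in place of $3\cdot2^{n-1}-1$.*

## 6 Application to HiSET

### 6.1 Exact recovery at high contrast

So far we have studied the stopping decision at the true partition. When the clusters are connected and the contrast is high, it is the only decision that can go wrong.

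Lay out a pattern on a grid so that each cluster is connected. Take the true TCs $\delta y_j$, and run HiSET with margin $\delta$ and a control function $c(\cdot)$ with values in $(0,1)$. Define
$$\mathcal E(\ell):=\sup\ \limsup_{\delta\to\infty}\ \mathbf P(\text{HiSET does not return the true partition}),$$
where the supremum is over all such layouts with $\ell$ clusters.

HiSET may also be run with the corrected dissimilarity $\bar p$ of [Liu, 2017, Eq. (3.56)]. We need only two of its properties, which follow by induction from its definition: $\bar p(X,Y)\ge p(X,Y)$, and $\bar p(X,Y)=p(X',Y')$ for some nonempty $X'\subset X$ and $Y'\subset Y$.

**Corollary 2** *If $\ell c(\ell)\to x\in[0,\infty]$, then $\mathcal E(\ell)\to1-e^{-\kappa_nx}$, with or without the correction. The limit is the same if the error is defined as returning fewer than $\ell$ clusters.*

**Proof of Corollary 2:** Fix the layout and the noise, and let $\delta\to\infty$. The normalized difference of two disjoint subsets of one true cluster stays bounded. For $X\subset C_i$ and $Y\subset C_j$ with $i\ne j$, its norm is
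$$\frac{\delta\,\|y_i-y_j\|}{\sqrt{1/|X|+1/|Y|}}\tag{6.1}$$
up to a bounded term.

For large $\delta$, all dissimilarities within true clusters are therefore smaller than all those between true clusters. They are also smaller than the finitely many relevant values of $c(\cdot)$. By connectedness, the local step reaches the true partition.

The quantity (6.1) is strictly largest at $(X,Y)=(C_i,C_j)$, so $\bar p(C_i,C_j)=p(C_i,C_j)$ for large $\delta$. The algorithm then makes a further merge, in one of its two steps, exactly when $F_{c(\ell)}$ occurs. By dominated convergence, both error probabilities differ from $\mathbf P(F_{c(\ell)})$ by $o(1)$ when $\delta\to\infty$.

For finite $x$, Theorem 1 gives the upper bound. The patterns in the proof of Theorem 2 do not depend on $\delta$, and their clusters can be laid out as consecutive intervals of one row. They give the lower bound. The case $x=\infty$ follows from the monotonicity of $\mathbf P(F_c)$ in $c$. □

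### 6.2 Parameter interpretation

For the function (1.1) and $n\ge3$, we have $\ell c_\alpha(\ell)\to\infty$. The worst-case probability of stopping too late then tends to 1. Theorem 1 of [Liu, 2017], which bounds this probability by $\alpha$, therefore does not hold in the Gaussian case. The Bonferroni rule protects the true partition, but it is too small by a factor of order $\ell$.

For $n=5$, $\alpha=10^{-3}$ and $\ell=1000$, the three thresholds are as follows.

| Control function | Value |
|---|---|
| Formula (1.1) | $1.8\cdot10^{-2}$ |
| Leading term of $c^*_\alpha(\ell)$ | $2.1\cdot10^{-8}$ |
| Bonferroni | $2.0\cdot10^{-9}$ |

The middle value is an asymptotic equivalent. We have not made $A$ and $c_0$ explicit, so it is not a certified threshold at this value of $\ell$.

## Conclusion

For the Gaussian version of HiSET with a fixed number $n\ge2$ of images, protecting $\ell$ separated clusters costs asymptotically as much as $(3\cdot2^{n-1}-1)\ell$ independent tests in the worst case. Unequal sizes can bring all pairs close to the boundary of the null hypothesis, yet they raise the multiplicity by a factor smaller than $3/2$.

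The chi-square version of the test, in which cubes are replaced by products of Euclidean balls, is not covered here. Nor is the probability that the greedy merges reach the true partition at moderate contrast.

## Bibliography

Alon, N. and Spencer, J. H. (2016). *The Probabilistic Method*. Wiley, 4th edition.

Berger, R. L. and Hsu, J. C. (1996). Bioequivalence trials, intersection-union tests and equivalence confidence sets. *Statistical Science*, 11(4):283–319.

Boulaguiem, Y. et al. (2024). Multivariate adjustments for average equivalence testing. arXiv:2411.16429.

Bremner, D., Evans, W., Frati, F., Heyer, L., Kobourov, S., Lenhart, W., Liotta, G., Rappaport, D., and Whitesides, S. (2013). On representing graphs by touching cuboids. In *Graph Drawing (GD 2012)*. Springer.

Caffo, B., Lauzon, C., and Röhmel, J. (2013). Correction to "Easy multiplicity control in equivalence testing using two one-sided tests". *The American Statistician*, 67(2):115–116.

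Efron, B. (1997). The length heuristic for simultaneous hypothesis tests. *Biometrika*, 84(1):143–157.

Hunter, D. (1976). An upper bound for the probability of a union. *Journal of Applied Probability*, 13(3):597–603.

Lauzon, C. and Caffo, B. (2009). Easy multiplicity control in equivalence testing using two one-sided tests. *The American Statistician*, 63(2):147–154.

Liu, F. (2017). *Hierarchical clustering using equivalence test: Application on automatic segmentation of Dynamic Contrast Enhanced image sequence*. PhD thesis, Université Paris Descartes.

Liu, F., Cuenod, C.-A., Thomassin-Naggara, I., Chemouny, S., and Rozenholc, Y. (2018). Hierarchical segmentation using equivalence test (HiSET): Application to DCE image sequences. arXiv:1810.03586.

Röhmel, J. (2011). On familywise type I error control for multiplicity in equivalence trials with three or more treatments. *Biometrical Journal*, 53(6):914–926.
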